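\documentclass[letterpaper, 10 pt, conference,twocolumn]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath, amsthm, amssymb, cite}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\WF}{WF_A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Identifiability of Features and Penalties in Inverse Reinforcement Learning with Additive Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that one deterministic optimal feedback can determine the true cost of an agent, including the features from which the cost is built. The state cost is a finite sum of unknown penalty functions of unknown linear features. The dynamics and the discount rate are known. The quadratic control weight is either known up to scale or diagonal and subject to a checkable condition. For every controllable linear system with $n$ states, each feature with a nonpolynomial penalty appears in every cost of this form that explains the feedback. If all penalties are nonpolynomial and the features are linearly independent, the true cost is, up to scale, the only explanation with as few features, except for at most $n(n-1)/2$ discount rates. The results extend to analytic control-affine systems with controllable linearization, both for generic members of the class of analytic penalties and, under a relative degree condition, for nonanalytic penalties. For known features and finitely parameterized penalties, they yield a history stack observer that does not estimate the value function.
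\end{abstract}

\section{Introduction}
Inverse Reinforcement Learning (IRL) \cite{NgRussell}, or Inverse Optimal Control \cite{Kalman}, seeks the cost that an observed agent minimizes. The cost is of interest because, unlike the policy, it predicts what the agent will do when its environment changes. Such predictions require the true cost, and the main obstacle to finding it is potential shaping \cite{Shaping}: adding a total derivative to the cost leaves the policy unchanged. Uniqueness has been obtained from richer observations, such as entropy-regularized policies in several environments or over a finite horizon \cite{Cao,Kim}, time-varying gains \cite{ZUH}, or optimal transfers between arbitrary endpoints \cite{JM}. For deterministic agents and prescribed cost models, algebraic tests for identifiability are available \cite{ZR,Jin}. Algorithms that also construct the features exist \cite{Levine}, but without a guarantee that the features are those of the agent.

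Self, Coleman, Bai, and Kamalapurkar \cite{Self} treat IRL for linear quadratic regulators as a state estimation problem. Convergence of their history stack observer (HSO) to the true weights rests on a full rank history stack. When the state weight is unstructured and there are fewer inputs than states, shaping rules out full rank for all data (Remark~\ref{rem:lq}). Town, Morrison, and Kamalapurkar \cite{Town} address nonuniqueness by seeking an equivalent cost instead. The simulations in \cite{Self}, however, use diagonal weights and recover the true cost. This paper asks how much such structure reveals in general.

A diagonal quadratic cost is a special case of an \emph{additive} cost, $q(x)=\sum_{l=1}^N q_l(c_l^Tx)$. Here, neither the features $c_l^Tx$ nor the penalties $q_l$ need be known. The central result (Theorem~\ref{thm:rigid}) is that very few shaping terms are additive. On a controllable linear system, an additive shaping term with $N\geq 2$ features is a polynomial of degree at most $N$, and the bound is sharp. On an analytic system with controllable linearization, it is analytic under a relative degree condition, and is then fixed by finitely many Taylor coefficients. The quadratic costs in \cite{Self,Town} thus belong to the degenerate class. Outside that class, and once the control weight is fixed up to scale, the feedback determines the features (Theorem~\ref{thm:features}). For independent features and all but finitely many discount rates, it also determines the penalties (Theorem~\ref{thm:penalties} and Corollary~\ref{cor:main}). When the features are the states, the rate zero is not exceptional for almost every system with a given structurally controllable sparsity pattern (Theorem~\ref{thm:structural}).

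The closest earlier results are static. Terekhov et al.\ \cite{Terekhov} prove uniqueness of objectives that are additive in known coordinates, for optimization under linear constraints. Uniqueness of sums of ridge functions up to polynomials is classical \cite{BP}. It underlies the Darmois--Skitovich theorem and independent component analysis \cite{Comon}, where Gaussian sources play the role that quadratic penalties play here. Finite dimensionality of additive relations is a basic fact of web geometry \cite{Web}. In the last three settings the additive sum itself is known. In IRL it is known only modulo the shaping terms, which can involve an arbitrary function of up to $n-1$ variables.

In summary, the results below require neither stochastic policies, nor a second environment, nor a finite parameterization of the penalties. They concern exact data, and sensitivity to noise is not analyzed.

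\section{Problem formulation}
Consider an agent with the known dynamics
\begin{equation}
\dot x=f(x)+G(x)u,\qquad x\in X,\quad u\in\R^m,\label{eq:dyn}
\end{equation}
where $X\subseteq\R^n$ is open and connected and contains the origin. The following assumption holds throughout the paper.

\begin{assumption}\label{as:plant}
The maps $f$ and $G=[g_1,\dots,g_m]$ are real analytic, $f(0)=0$, and the pair $A:=\frac{\partial f}{\partial x}(0)$, $B=[b_1,\dots,b_m]:=G(0)$ is controllable.
\end{assumption}

The agent uses a feedback $u=\mu(x)$ that minimizes
\begin{equation}
\int_0^\infty e^{-\lambda t}\left(q(x(t))+u(t)^TRu(t)\right)\dif t,\label{eq:cost}
\end{equation}
where $\lambda\geq0$ is known, $R$ is symmetric positive definite, and $q$ is additive in the following sense.

\begin{definition}\label{def:add}
A function $q=\sum_{l=1}^Nq_l\circ\sigma_l$ is called \emph{additive} if the \emph{features} $\sigma_l:X\to\R$ are analytic, vanish at the origin, and have nonzero, pairwise nonparallel gradients at every point, and each \emph{penalty} $q_l$ is continuous on the interval $\sigma_l(X)$ and $C^2$ near zero, with $q_l(0)=q_l'(0)=0$. Let $c_l:=\nabla\sigma_l(0)$. A feature is \emph{linear} if $\sigma_l(x)=c_l^Tx$.
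\end{definition}

For a fixed input $j$, let\footnote{Vector fields act on functions and distributions by differentiation, $Y\phi:=\nabla\phi^TY$, and $[f,Y]:=fY-Yf$. The derivative along a constant vector $v$ is denoted by $\partial_v$. Smooth means $C^\infty$.} $Y_0:=g_j$ and $Y_{i+1}:=[f,Y_i]$, so that $Y_i(0)=(-A)^ib_j$.

\begin{definition}\label{def:steer}
A level $a$ of a feature $\sigma$ is called \emph{steerable} if there are a point $x_0$ with $\sigma(x_0)=a$, an input $j$, and an integer $\nu\geq1$ such that $Y_i\sigma$ vanishes near $x_0$ for all $i<\nu-1$ and $Y_{\nu-1}\sigma(x_0)\neq0$. A feature is steerable if all of its levels are.
\end{definition}

In other words, $\sigma$ has a relative degree from some input \cite[Sec.~4.1]{Isidori} at one point of the level set. On a controllable linear system, every linear feature is steerable.

The objective is to decide whether $\mu$ determines the features, the penalties, and $R$, up to a common scaling of the cost. A linear feature matters only through its direction, since its magnitude can be absorbed into the penalty.

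\section{Inverse Reinforcement Learning and Shaping}
As in \cite{Self}, optimality is used through the Hamilton--Jacobi--Bellman equation and the optimal control equation,
\begin{align}
\lambda V&=\nabla V^T(f+G\mu)+q+\mu^TR\mu,\label{eq:hjb}\\
0&=G^T\nabla V+2R\mu.\label{eq:opt}
\end{align}
A pair $(q,R)$ is said to \emph{explain} $\mu$ if \eqref{eq:hjb} and \eqref{eq:opt} hold on $X$ for some $V\in C^1(X)$ such that $V(0)=0$, $\nabla V(0)=0$, and $\nabla V$ is differentiable at the origin. The true cost is assumed to explain $\mu$. This is the case near the origin if, for example, $\lambda=0$ and $q$ is analytic with a positive definite Hessian \cite{Lukes}. With $S:=\frac12\nabla^2V(0)$, equation \eqref{eq:opt} gives $\mu(x)=-Kx+o(\|x\|)$, where $RK=B^TS$.

A \emph{candidate} is a pair $(\hat q,\hat R)$ that explains $\mu$, with $\hat q$ additive and $\hat R\neq0$ symmetric. No sign conditions are imposed on candidates.

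\begin{assumption}\label{as:R}
Either (a) $\hat R$ is restricted to multiples of $R$, which is no restriction if $m=1$, or (b) $R$ is diagonal, $\hat R$ is restricted to be diagonal, and $KB$ is irreducible.\footnote{That is, the graph that joins inputs $j$ and $j'$ whenever $(KB)_{jj'}\neq0$ is connected.}
\end{assumption}

Irreducibility can be checked from the feedback, and Section~\ref{sec:generic} gives conditions under which it holds.

A function $h$ is called a \emph{shaping term} if there is a potential $\phi\in C^1(X)$, with $\phi(0)=0$ and $\nabla\phi(0)=0$, such that
\begin{equation}
G^T\nabla\phi=0,\qquad h=\lambda\phi-\nabla\phi^Tf.\label{eq:shape}
\end{equation}

\begin{lemma}\label{lem:reduce}
Under Assumption~\ref{as:R}, every candidate can be scaled so that $\hat R=R$, and then $\hat q-q$ is a shaping term.
\end{lemma}
\begin{proof}
In case (b), write $\hat R=\diag(\theta)R$. Differentiating \eqref{eq:opt} for the candidate at the origin gives $\hat RK=B^T\hat S$ with $\hat S$ symmetric. Hence, $\hat RKB=\diag(\theta)B^TSB$ is symmetric, i.e., $(\theta_j-\theta_{j'})b_j^TSb_{j'}=0$ for all $j,j'$. By irreducibility, all $\theta_j$ are equal. In both cases the candidate can thus be scaled so that $\hat R=R$. Subtracting the two copies of \eqref{eq:hjb} and \eqref{eq:opt} gives \eqref{eq:shape} with $\phi=\hat V-V$.
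\end{proof}

From here on, candidates are scaled as in Lemma~\ref{lem:reduce}.

\begin{remark}\label{rem:lq}
On a linear system with $m<n$, there is a symmetric $P\neq0$ with $PB=0$. For $\lambda=0$, adding $x^TPx$ to $V$ and $-x^T(A^TP+PA)x$ to $q$ changes neither \eqref{eq:hjb} nor \eqref{eq:opt}, at any state and for any value of the control. The history stack in \cite{Self} is therefore rank deficient whenever all entries of the state weight are unknown.
\end{remark}

\section{Rigidity of Additive Shaping Terms}
The key idea is that a potential is constant along the input directions, and this information propagates along Lie brackets. By \eqref{eq:shape}, for each input, and in the sense of distributions,
\begin{equation}
Y_0\phi=0,\qquad Y_{i+1}\phi=(f-\lambda)Y_i\phi+Y_ih.\label{eq:chain}
\end{equation}
Since the vectors $Y_i(0)$, over all inputs, span $\R^n$, \eqref{eq:chain} shows that $\phi$ is smooth near the origin whenever $h$ is.

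Given features $\sigma_1,\dots,\sigma_N$, let $D\geq2$ be the least integer for which the polynomials $(c_l^Tx)^{D-1}$ are linearly independent. Then $D=2$ if the $c_l$ are linearly independent, and in general
\begin{equation}
D\leq\max\{N,2\}.\label{eq:D}
\end{equation}
Indeed, suppose that $\sum_la_l(c_l^Tx)^{N-1}=0$. For each $l\neq1$, differentiate once along a vector that is orthogonal to $c_l$ but not to $c_1$. The result is $a_1=0$, and the other coefficients vanish similarly. Independence of the $r$-th powers implies that of all higher powers, by differentiation along a vector that is orthogonal to none of the $c_l$.

\begin{lemma}\label{lem:hom}
Let $\phi$ be a homogeneous polynomial of degree $r\geq1$ such that
\begin{equation}
B^T\nabla\phi=0,\quad\lambda\phi-\nabla\phi^TAx=\sum_{l=1}^Na_l(c_l^Tx)^r.\label{eq:hom}
\end{equation}
If $r>D$ or $a=0$, then $\phi=0$ and $a=0$.
\end{lemma}
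\begin{proof}
Let $h$ denote the sum in \eqref{eq:hom}. The subspace $\mathcal U:=\{v:\partial_v\phi=0\}$ contains the range of $B$. For $v\in\mathcal U$, differentiating \eqref{eq:hom} gives $\partial_vh=-\partial_{Av}\phi$, and differentiating again gives $\partial_v^2h=0$. If $r>D$, the last identity reads
\[
\sum_{l}a_l(c_l^Tv)^2(c_l^Tx)^{r-2}=0,
\]
where the powers are independent. Hence $a_lc_l^Tv=0$ for all $l$, and $\partial_vh=0$. If $a=0$, then $\partial_vh=0$ trivially. In both cases, $Av\in\mathcal U$. By controllability, $\mathcal U=\R^n$. Thus $\phi=0$ and $h=0$, which implies $a=0$.
\end{proof}

The identity $\partial_v^2h=0$ is an equality case of the generalized Legendre--Clebsch condition of singular optimal control \cite{Krener}.

\begin{lemma}\label{lem:jet}
Let $\phi$ and $h_1,\dots,h_N$ be smooth near the origin and vanish there. Suppose that, for some integer $T\geq1$,
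\begin{equation}
\begin{aligned}
G^T\nabla\phi&=O(\|x\|^{T}),\\
\lambda\phi-\nabla\phi^Tf-\textstyle\sum_lh_l\circ\sigma_l&=O(\|x\|^{T+1}).
\end{aligned}\label{eq:jet}
\end{equation}
If $h_l(z)=O(|z|^{D+1})$ for all $l$, then $h_l(z)=O(|z|^{T+1})$ for all $l$.
\end{lemma}
\begin{proof}
Otherwise, let $r\leq T$ be the least degree in which $\phi$ or some $h_l$ has a nonzero Taylor term. Denote the terms of degree $r$ by $\phi_r$ and $a_lz^r$. The parts of degree $r-1$ and $r$, respectively, of the two equations in \eqref{eq:jet} show that $(\phi_r,a)$ satisfies \eqref{eq:hom}. If $r\leq D$, then $a=0$ by hypothesis. Lemma~\ref{lem:hom} thus applies for every $r$ and gives $\phi_r=0$ and $a=0$, a contradiction.
\end{proof}

To treat penalties that are merely continuous, two standard properties of the analytic wave front set $\WF(w)$ of a distribution $w$ are used \cite[Sec.~8.4 and Thm.~8.6.1]{Hormander}.
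\begin{enumerate}
\item[(W1)] $w$ is analytic near $x_0$ if and only if $\WF(w)$ contains no pair $(x_0,\xi)$ with $\xi\neq0$.
\item[(W2)] The distributions $w$ with $(x_0,\xi)\notin\WF(w)$ form a vector space that is preserved by differential operators with analytic coefficients. If $Y$ is an analytic vector field with $\xi^TY(x_0)\neq0$ and $Yw$ lies in this space, then so does $w$.
\end{enumerate}

\begin{theorem}\label{thm:rigid}
Let $\lambda\geq0$ be arbitrary and let $h=\sum_{l=1}^Nh_l\circ\sigma_l$ be an additive shaping term.
\begin{enumerate}
\item[(a)] Each $h_l$ is analytic at every steerable level of $\sigma_l$.
\item[(b)] If each $h_l$ is analytic and $h_l(z)=O(|z|^{D+1})$, then each $h_l$ is identically zero. The shaping terms with the given features and analytic penalties thus form a space of dimension at most $N(D-1)$.
\item[(c)] If the system and the features are linear, then each $h_l$ is a polynomial of degree at most $D$.
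\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $l=1$, and let $x_0$, $j$, and $\nu$ be as in Definition~\ref{def:steer}. For any $l$, and any $\xi$ not parallel to $\nabla\sigma_l(x_0)$, the use of $\sigma_l$ as a local coordinate provides an analytic vector field $Y$ with $Y\sigma_l=0$ and $\xi^TY(x_0)\neq0$. Since $Y(h_l\circ\sigma_l)=0$, (W2) yields
\begin{equation}
(x_0,\xi)\in\WF(h_l\circ\sigma_l)\ \Longrightarrow\ \xi\parallel\nabla\sigma_l(x_0).\label{eq:wf}
\end{equation}
Write $w\sim0$ if $\WF(w)$ contains no pair $(x_0,\xi)$ with $\xi$ parallel to $\nabla\sigma_1(x_0)$. The gradients of the features are pairwise nonparallel, so $h-h_1\circ\sigma_1\sim0$ by \eqref{eq:wf}. For $i<\nu-1$, the identity $Y_i(h_1\circ\sigma_1)=0$ holds near $x_0$, and therefore $Y_ih\sim0$. Induction on $i$ in \eqref{eq:chain} now gives $Y_{\nu-1}\phi\sim0$. Since $Y_{\nu-1}\sigma_1(x_0)\neq0$, (W2) gives $\phi\sim0$. Then $h\sim0$ by \eqref{eq:shape}, and so $h_1\circ\sigma_1\sim0$. Together with \eqref{eq:wf} and (W1), this shows that $h_1\circ\sigma_1$ is analytic near $x_0$. Hence, $h_1$ is analytic near $\sigma_1(x_0)$.

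(b) The potential is smooth near the origin, so Lemma~\ref{lem:jet} applies for every $T$. The Taylor series of each $h_l$ thus vanishes, and $h_l=0$ on the interval $\sigma_l(X)$. By linearity, an analytic tuple $(h_l)$ is determined by its Taylor coefficients of degrees $2,\dots,D$.

(c) All levels are steerable, so each $h_l$ is analytic by (a), and $\phi$ is smooth near the origin. Because the system and the features are linear, the Taylor terms of each degree $r$ satisfy \eqref{eq:hom} separately. By Lemma~\ref{lem:hom}, they vanish for $r>D$.
\end{proof}

\begin{remark}\label{rem:sharp}
The degree $N$ allowed by (c) and \eqref{eq:D} is attained for every $N\geq2$, every $\lambda$, and every controllable linear system with $m<n$. Take $\ell\neq0$ with $\ell^TB=0$, and set $z:=\ell^Tx$ and $y:=(\lambda\ell-NA^T\ell)^Tx$. These two forms are independent by controllability, and $\phi=z^N$ generates the shaping term $yz^{N-1}$. The divided difference of $\tau\mapsto(y+\tau z)^N$ at $N$ distinct nodes with sum zero equals $Nyz^{N-1}$, so this term is additive with $N$ features.
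\end{remark}

\section{Recovery of the True Cost}
\subsection{Unknown Features}
The following theorem allows any discount rate and any number of features, including more features than states.

\begin{theorem}\label{thm:features}
Let Assumption~\ref{as:R} hold and let the $N$ true features be linear. Fix $\hat N\geq1$, and set $M:=N+\hat N$ and $T:=n\hat N+M^2$. Every candidate with at most $\hat N$ features, all linear, has a feature parallel to $c_l$, provided one of the following holds.
\begin{enumerate}
\item[(i)] The system is linear and $q_l$ is not a polynomial of degree at most $M$.
\item[(ii)] The penalty $q_l$ fails to be analytic at some steerable level of $c_l^Tx$.
\item[(iii)] All true and candidate penalties are required to be smooth near zero, and $\big(q_l^{(2)}(0),\dots,q_l^{(T)}(0)\big)\notin Z$. Here $Z\subset\R^{T-1}$ is a semialgebraic set of measure zero that depends only on the system, $\lambda$, $\hat N$, and the true features.
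\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reduce}, $h:=q-\hat q$ is a shaping term. Merging parallel features gives $h=\sum_{i=1}^{M'}h_i(c_i^Tx)$, where $M'\leq M$, the $c_i$ are pairwise nonparallel, and the first $N$ of them are the true ones. For these features, $D\leq M$ by \eqref{eq:D}. If the candidate has no feature parallel to $c_l$, then $h_l=q_l$. This contradicts Theorem~\ref{thm:rigid}(c) in case (i) and Theorem~\ref{thm:rigid}(a) in case (ii).

For case (iii), fix $M'$. Let $\mathcal Z$ be the set of tuples $(c_{N+1},\dots,c_{M'},p_1,\dots,p_{M'})$ with the following properties. The vectors $c_1,\dots,c_{M'}$ are nonzero and pairwise nonparallel. Each $p_i$ is a univariate polynomial with terms of degrees $2,\dots,T$. The $p_i$, in place of the $h_i$, satisfy \eqref{eq:jet} with some polynomial $\phi$ of degree at most $T$ that vanishes at the origin.

Condition \eqref{eq:jet} consists of finitely many polynomial equations in the vectors and the coefficients, so $\mathcal Z$ is semialgebraic. For fixed vectors, the admissible $(p_i)$ form a linear space, whose elements are determined by their terms of degrees $2,\dots,M$, by Lemma~\ref{lem:jet}. Therefore,
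\[
\dim\mathcal Z\leq n\hat N+M(M-1)=T-M<T-1.
\]
Let $Z$ be the union, over $M'$ and $l\leq N$, of the images of $\mathcal Z$ under the map that returns $\big(p_l^{(2)}(0),\dots,p_l^{(T)}(0)\big)$. Semialgebraic maps do not increase dimension \cite[Sec.~2.8]{BCR}, so $Z$ has measure zero.

For an actual candidate, $h$ and its potential are smooth near the origin, and their Taylor polynomials define a point of $\mathcal Z$. If $h_l=q_l$, then the derivatives of $q_l$ lie in $Z$, contrary to (iii).
\end{proof}

Case (i) covers penalties such as $\log\cosh z$. Case (ii) covers Huber and dead-zone penalties on nonlinear systems, if a break point is a steerable level. The dimension count in case (iii) is in the spirit of \cite{Sontag}.

\subsection{Unknown Penalties}
When $c_1,\dots,c_N$ are linearly independent, $D=2$, and only the quadratic part of a shaping term remains to be examined. Let $\Lambda$ be the set of all $\lambda\geq0$ for which there are a symmetric $P\neq0$ and a vector $a\in\R^N$ with
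\begin{equation}
PB=0,\qquad\lambda P-A^TP-PA=\sum_{l=1}^Na_lc_lc_l^T.\label{eq:quad}
\end{equation}
This set depends only on $A$, $B$, and the $c_l$.

\begin{lemma}\label{lem:finite}
If $c_1,\dots,c_N$ are linearly independent, then $\Lambda$ has at most $k(k+1)/2$ elements, where $k:=n-\rank B$.
\end{lemma}
\begin{proof}
By controllability, for each $l$, the vectors $b$ in the range of $B$ with $c_l^Te^{At}b\equiv0$ form a proper subspace of that range. Choose $b$ outside all of these subspaces. Then
\[
\gamma_l(t):=c_l^Te^{At}b=\beta_l\frac{t^{\nu_l-1}}{(\nu_l-1)!}+O(t^{\nu_l})
\]
with $\beta_l\neq0$ and $\nu_l\geq1$. For large $\lambda$, the second equation in \eqref{eq:quad} has the unique solution
\[
P=\sum_la_l\int_0^\infty e^{-\lambda t}e^{A^Tt}c_lc_l^Te^{At}\dif t.
\]
The condition $Pb=0$ then reads $\sum_la_lv_l(\lambda)=0$, where
\[
v_l(\lambda):=\int_0^\infty e^{-\lambda t}\gamma_l(t)e^{A^Tt}c_l\dif t=\frac{\beta_l}{\lambda^{\nu_l}}\left(c_l+O(\lambda^{-1})\right).
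\]
These vectors are linearly independent for large $\lambda$, so $a=0$ and $P=0$.

Now consider the linear map that sends $P$ to $\lambda P-A^TP-PA$ modulo the span of the $c_lc_l^T$. Its domain, the symmetric matrices with $PB=0$, has dimension $k(k+1)/2$. The map is affine in $\lambda$ and injective for large $\lambda$. One of its maximal minors is thus a nonzero polynomial in $\lambda$ of degree at most $k(k+1)/2$, and this polynomial vanishes on $\Lambda$.
\end{proof}

\begin{theorem}\label{thm:penalties}
Let Assumption~\ref{as:R} hold, and let the true features, which may be nonlinear, have linearly independent gradients $c_l$ at the origin. Suppose that the features are steerable or that all true and candidate penalties are required to be analytic. Then a candidate that uses the true features is determined by the $N$ numbers $\hat q_l''(0)$. Provided $\lambda\notin\Lambda$, it satisfies $\hat q_l=q_l$ for all $l$.
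\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reduce}, the functions $h_l:=\hat q_l-q_l$ define a shaping term. They are analytic, by hypothesis or by Theorem~\ref{thm:rigid}(a). Theorem~\ref{thm:rigid}(b) with $D=2$ gives the first claim. The potential is smooth near the origin, with expansion $x^TPx+O(\|x\|^3)$. The lowest order terms of \eqref{eq:shape} give \eqref{eq:quad} with $a_l=\frac12h_l''(0)$. If $\lambda\notin\Lambda$, then $P=0$, hence $a=0$, and the first claim gives $h_l=0$.
\end{proof}

\begin{corollary}\label{cor:main}
In addition to the hypotheses of Theorem~\ref{thm:penalties}, let the true features be linear, let each penalty satisfy one of the conditions of Theorem~\ref{thm:features} with $\hat N=N$, and let $\lambda\notin\Lambda$. Then, up to scale, $(q,R)$ is the only candidate with at most $N$ features, all linear.

In particular, on any controllable linear system, the conclusion holds under Assumption~\ref{as:R} for all linearly independent linear features and all nonpolynomial penalties, except for at most $n(n-1)/2$ discount rates that do not depend on the penalties.
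\end{corollary}
\begin{proof}
By Theorem~\ref{thm:features}, the candidate uses all $N$ true directions, and hence no others. Theorem~\ref{thm:penalties} gives the conclusion. For the last statement, linear features on a controllable linear system are steerable, case (i) applies, and Lemma~\ref{lem:finite} holds with $k\leq n-1$.
\end{proof}

\section{Unknown Control Weights and Undiscounted Costs}\label{sec:generic}
This section examines the two conditions imposed on the linearization, Assumption~\ref{as:R}(b) and $\lambda\notin\Lambda$.

For the statements about $K$, suppose that $V\geq0$, that $w_l:=\frac12q_l''(0)>0$ for all $l$, and that the pair $(A,[c_1,\dots,c_N]^T)$ is observable. The quadratic terms of \eqref{eq:hjb} give
\begin{equation}
A_\lambda^TS+SA_\lambda-SBR^{-1}B^TS+\sum_lw_lc_lc_l^T=0,\label{eq:are}
\end{equation}
where $A_\lambda:=A-\frac\lambda2I$. Thus, $S=S(w,\lambda)$ is the unique positive semidefinite solution of \eqref{eq:are}, and it is the stabilizing one for $A_\lambda$. It is a semialgebraic function of $(w,\lambda)\in\R_{>0}^N\times\R$, and it is analytic by the implicit function theorem. The \emph{influence graph} joins feature $l$ to input $j$ whenever $\gamma_{lj}(t):=c_l^Te^{At}b_j$ is not identically zero.

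\begin{lemma}\label{lem:irr}
Fix a diagonal $R$. If the influence graph is connected, then for almost every $w$, the matrix $KB$ is irreducible for all but finitely many $\lambda$.
\end{lemma}
\begin{proof}
Since $KB=R^{-1}B^TSB$, it suffices to treat $s(w,\lambda):=b_j^TS(w,\lambda)b_{j'}$ for two inputs that are joined to a common feature $l_0$. The product $\gamma_{l_0j}\gamma_{l_0j'}$ is a nonzero analytic function. Its Laplace transform is thus nonzero at some $\lambda_0$ for which $A_{\lambda_0}$ is Hurwitz. At $\lambda_0$, comparison of \eqref{eq:are} with the Lyapunov equation obtained by dropping the quadratic term shows that $S(\epsilon w,\lambda_0)=O(\epsilon)$, and then that
\[
\lim_{\epsilon\to0^+}\frac{s(\epsilon w,\lambda_0)}{\epsilon}=\sum_lw_l\int_0^\infty e^{-\lambda_0t}\gamma_{lj}(t)\gamma_{lj'}(t)\dif t.
\]
The right side is a nonzero linear function of $w$. By analyticity, $s(w,\lambda_0)\neq0$ for almost every $w$. For each such $w$, the zero set of $s(w,\cdot)$ is discrete and semialgebraic, and hence finite.
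\end{proof}

Connectedness cannot be dropped. Without it, for a linear system with linear features, \eqref{eq:cost} splits into terms that depend on disjoint groups of inputs and can be scaled separately. This is the product structure discussed in \cite{JM,Town}.

The costs in \cite{Self} are undiscounted, so it matters whether $0\in\Lambda$. A \emph{pattern} declares some entries of $(A,B)$ to be zero and leaves the others free. Its graph has an edge into state $i$ from a state or an input whenever the corresponding entry in row $i$ is free. The pattern is \emph{structurally controllable} if some, and hence almost every, realization is controllable. This holds if and only if every state is reachable from an input and the states are covered by a vertex-disjoint family of cycles and of paths that start at inputs \cite{Lin,Dion}.

\begin{theorem}\label{thm:structural}
Let the features be the states $x_1,\dots,x_n$, and let $(A,B)$ range over a structurally controllable pattern.
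\begin{enumerate}
\item[(a)] For almost every realization, $0\notin\Lambda$.
\item[(b)] Provided the diagonal of $A$ is free and the graph of the pattern is connected when directions are ignored, for each diagonal $R$ the matrix $KB$ at $\lambda=0$ is irreducible for almost every $(A,B,w)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\Gamma_i(s)$ be the $i$-th row of $\Gamma(s):=(sI-A)^{-1}B$. For $\lambda=0$, the second equation in \eqref{eq:quad} can be written as $(-sI-A^T)P+P(sI-A)=\diag(a)$. Multiplying by $\Gamma(-s)^T$ and $\Gamma(s)$ and using $PB=0$ gives
\begin{equation}
\sum_ia_i\Gamma_i(-s)^T\Gamma_i(s)=0.\label{eq:freq}
\end{equation}
For a controllable realization, $a=0$ implies $P=0$ by Lemma~\ref{lem:hom}. After clearing denominators, \eqref{eq:freq} is a linear system for $a$ whose coefficients are polynomials in $(A,B)$. It thus suffices to find one realization for which \eqref{eq:freq} forces $a=0$.

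Take a cover by paths and cycles. By reachability, the cycles can be ordered so that each is entered by an edge from an input, a path, or an earlier cycle. Keep the edges of the cover and one such edge per cycle, and set all other entries to zero. Each state is now driven by exactly one input, so the inputs can be treated separately and the $\Gamma_i$ regarded as scalars.

Give all kept edges weight one, except that in a cycle of length $d$ the edge returning to the entry vertex has weight $\rho^d$, with a different $\rho>0$ for each cycle. The $i$-th state of a path has transfer function $s^{-i}$. The $i$-th state of a cycle has transfer function $\eta(s)s^{d-i}/(s^d-\rho^d)$, where $\eta$ is that of the vertex feeding the cycle. The last cycle therefore contributes
\[
\eta(s)\eta(-s)\,\frac{\sum_{i=1}^da_i(-s^2)^{d-i}}{(s^d-\rho^d)((-s)^d-\rho^d)}
\]
to \eqref{eq:freq}. The fraction is strictly proper, so it has a pole on the circle $|s|=\rho$ unless its numerator is zero. On that circle, $\eta$ has no zero and no other term of \eqref{eq:freq} has a pole. Hence, the coefficients of the last cycle vanish, and by induction, so do those of all cycles. The remaining relation, $\sum_ia_i(-s^2)^{-i}=0$, gives $a=0$.

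(b) Almost every realization is controllable and has $\gamma_{ij}\not\equiv0$ whenever a path leads from input $j$ to state $i$. Its influence graph is connected, since an input that reaches (or is) the tail of an edge also reaches its head. By Lemma~\ref{lem:irr} and Fubini's theorem, there is a $\lambda$ at which $KB$ is irreducible for almost every $(A,B,w)$. By \eqref{eq:are}, this $K$ is the undiscounted gain for $(A_\lambda,B)$. The shift $A\mapsto A_\lambda$ preserves both the pattern and Lebesgue measure, which proves the claim.
\end{proof}

\section{A History Stack Observer without a Value Function}
Suppose, as in the simulations of \cite{Self}, that a known probing signal is added to the command of the agent, so that both $\mu(x(t))$ and the total input $u(t)$ are available. By \eqref{eq:hjb} and \eqref{eq:opt}, $\lambda V-\dot V=\mathcal L(x,u)$ along every trajectory, where
\[
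\mathcal L(x,u):=q(x)+2\mu(x)^TRu-\mu(x)^TR\mu(x).
\]
An \emph{excursion} is a trajectory of \eqref{eq:dyn} in $X$, on some interval $[0,\tau]$ and with piecewise continuous input, that starts and ends at the origin. On every excursion,
\begin{equation}
\int_0^\tau e^{-\lambda t}\mathcal L(x(t),u(t))\dif t=0.\label{eq:loop}
\end{equation}
The elimination of a storage function by closed trajectories is borrowed from the theory of lossless systems \cite{Willems}.

Let the features be known, and let each $q_l$ lie in a known finite-dimensional space $\mathcal Q_l$ of $C^1$ penalties. Fix $R_{11}$ to set the scale. Let $W^*\in\R^p$ collect the coordinates of the $q_l$ and the remaining unknown entries of $R$. Each excursion gives one linear equation \eqref{eq:loop} for $W^*$, and a list of excursions gives a history stack $\Sigma W^*=\Sigma_u$.

\begin{theorem}\label{thm:hso}
Let Assumption~\ref{as:R} hold, let the $c_l$ be linearly independent, let $\lambda\notin\Lambda$, and let $\mu$ be $C^1$. Suppose that the spaces $\mathcal Q_l$ consist of analytic functions, or that the system and the features are linear and $X=\R^n$. Then there are $p$ excursions for which $\Sigma$ is full rank. For any full rank stack recorded without error and any symmetric positive definite gain $K_W$, the observer
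\[
\dot{\hat W}=K_W(\Sigma^T\Sigma)^{-1}\Sigma^T(\Sigma_u-\Sigma\hat W)
\]
converges exponentially to $W^*$.
\end{theorem}
\begin{proof}
Let $W$ satisfy \eqref{eq:loop} on all excursions, and let $\hat q$, $\hat R$, and $\hat{\mathcal L}$ be the corresponding quantities. By controllability of $(A,B)$ and the implicit function theorem, there is a ball $X_0$ about the origin with two properties. Each $\xi\in X_0$ can be reached from the origin within $X$. Each $\xi\in X_0$ can also be steered to the origin within $X$ in unit time, along a state and input trajectory that depends smoothly on $\xi$ and vanishes for $\xi=0$. In the linear case with $X=\R^n$, take $X_0=\R^n$.

Define $\hat V(\xi)$ as the integral of $e^{-\lambda t}\hat{\mathcal L}$ along the steering trajectory. The function $\hat{\mathcal L}$ is $C^1$, vanishes with its gradient at the origin, and has a gradient that is differentiable there. The same is therefore true of $\hat V$.

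Any two trajectories from $\xi$ to the origin give the same discounted integral, since both become excursions when preceded by one fixed trajectory from the origin to $\xi$. Applying a constant input $u$ for a short time, and then steering to the origin, thus yields
\[
\lambda\hat V=\nabla\hat V^T(f+Gu)+\hat{\mathcal L}(x,u)
\]
for all $x\in X_0$ and $u\in\R^m$. The coefficient of $u$ gives \eqref{eq:opt}, and the choice $u=\mu(x)$ gives \eqref{eq:hjb}. Hence, $(\hat q,\hat R)$ is a candidate on $X_0$, with $\hat R_{11}=R_{11}$. Theorem~\ref{thm:penalties} on $X_0$, followed by analytic continuation in the analytic case, gives $W=W^*$.

The equations \eqref{eq:loop} thus have a unique solution, so $p$ of them are independent. For a full rank stack, the error $\tilde W:=W^*-\hat W$ satisfies $\dot{\tilde W}=-K_W\tilde W$.
\end{proof}

\begin{remark}
The update law is that of the HSO in \cite{Self}. What Theorem~\ref{thm:hso} adds is that its rank condition can be met for bases of any size. All basis functions are univariate, and no basis for the $n$-variate function $V$ is needed.
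\end{remark}

\section{Examples}
\subsection{Fully Actuated Mechanical Systems}
Consider an analytic, fully actuated mechanical system with inertia matrix $J(\theta)$ and an equilibrium at the origin. Take the joint angles $\theta_i$ and the velocities $\dot\theta_i$ as features. At every point, row $i$ of $J^{-1}$ has a nonzero entry. From the corresponding input, $\dot\theta_i$ and $\theta_i$ have relative degrees one and two, so all features are steerable.

In \eqref{eq:quad}, $PB=0$ forces $P=\diag(P_1,0)$. The off-diagonal block of $\lambda P-A^TP-PA$ is then $-P_1$, and it must vanish. Hence, $\Lambda$ is empty. Under Assumption~\ref{as:R}, Theorem~\ref{thm:penalties} shows that the feedback determines the penalty on every angle and every velocity, for every discount rate and without any genericity assumption on the system or the penalties.

\subsection{The Exceptional Sets Are Needed}
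Let $\psi$ be any analytic penalty with $\psi''(0)>0$, let $\lambda=0$, and consider
\[
\dot x_1=\frac{\psi(x_2+x_1)-\psi(x_2-x_1)}{2x_1},\qquad\dot x_2=u.
\]
The system is analytic near the origin, and its linearization $\dot x_1=\psi''(0)x_2$, $\dot x_2=u$ is controllable. The difference between $\psi(x_2+x_1)$ and $\psi(x_2-x_1)$ is the time derivative of $x_1^2$, so these two state costs explain the same feedback with different features. Every such penalty is therefore exceptional for some nonlinear system, and the set $Z$ in Theorem~\ref{thm:features}(iii) must depend on the system.

For $\psi(z)=z^2/2$, the system is a double integrator and $0\in\Lambda$ for the features $x_2\pm x_1$. Thus, $\Lambda$ cannot be omitted from Theorem~\ref{thm:penalties}.

\section{Conclusion}
This paper shows that additive structure removes almost all of the shaping ambiguity of deterministic, infinite-horizon IRL. On every controllable linear system, once the control weight is fixed up to scale, linear features with nonpolynomial penalties are determined by the feedback. If the features are independent, so are the penalties, except for finitely many discount rates. Corresponding results hold for analytic systems with controllable linearization, under a relative degree or genericity condition.

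Unknown discount rates, unstructured control weights, error bounds under measurement noise, and observers that adapt the features online remain open.

\begin{thebibliography}{99}
\bibitem{NgRussell} A.~Y. Ng and S.~Russell, ``Algorithms for inverse reinforcement learning,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2000.
\bibitem{Kalman} R.~E. Kalman, ``When is a linear control system optimal?'' \emph{J. Basic Eng.}, vol.~86, 1964.
\bibitem{Shaping} A.~Y. Ng, D.~Harada, and S.~Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 1999.
\bibitem{Cao} H.~Cao, S.~N. Cohen, and {\L}.~Szpruch, ``Identifiability in inverse reinforcement learning,'' arXiv:2106.03498, 2021.
\bibitem{Kim} K.~Kim, S.~Garg, K.~Shiragur, and S.~Ermon, ``Reward identification in inverse reinforcement learning,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2021.
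\bibitem{ZUH} H.~Zhang, J.~Umenberger, and X.~Hu, ``Inverse quadratic optimal control for discrete-time linear systems,'' arXiv:1810.12590, 2018.
\bibitem{JM} F.~Jean and S.~Maslovskaya, ``Inverse optimal control problem: The linear-quadratic case,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2018.
\bibitem{ZR} H.~Zhang and A.~Ringh, ``Inverse optimal control for averaged cost per stage linear quadratic regulators,'' arXiv:2305.15332, 2023.
\bibitem{Jin} W.~Jin, D.~Kuli\'c, S.~Mou, and S.~Hirche, ``Inverse optimal control from incomplete trajectory observations,'' arXiv:1803.07696, 2018.
\bibitem{Levine} S.~Levine, Z.~Popovi\'c, and V.~Koltun, ``Feature construction for inverse reinforcement learning,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2010.
\bibitem{Self} R.~Self, K.~Coleman, H.~Bai, and R.~Kamalapurkar, ``Online observer-based inverse reinforcement learning,'' arXiv:2011.02057, 2020.
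\bibitem{Town} J.~Town, Z.~Morrison, and R.~Kamalapurkar, ``Nonuniqueness and convergence to equivalent solutions in observer-based inverse reinforcement learning,'' arXiv:2210.16299, 2022.
\bibitem{Terekhov} A.~V. Terekhov, Y.~B. Pesin, X.~Niu, M.~L. Latash, and V.~M. Zatsiorsky, ``An analytical approach to the problem of inverse optimization with additive objective functions: An application to human prehension,'' \emph{J. Math. Biol.}, vol.~61, 2010.
\bibitem{BP} M.~D. Buhmann and A.~Pinkus, ``Identifying linear combinations of ridge functions,'' \emph{Adv. Appl. Math.}, vol.~22, 1999.
\bibitem{Comon} P.~Comon, ``Independent component analysis, a new concept?'' \emph{Signal Process.}, vol.~36, 1994.
\bibitem{Web} J.~V. Pereira and L.~Pirio, \emph{An Invitation to Web Geometry}. Springer, 2015.
\bibitem{Isidori} A.~Isidori, \emph{Nonlinear Control Systems}, 3rd~ed. Springer, 1995.
\bibitem{Lukes} D.~L. Lukes, ``Optimal regulation of nonlinear dynamical systems,'' \emph{SIAM J. Control}, vol.~7, 1969.
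\bibitem{Krener} A.~J. Krener, ``The high order maximal principle and its application to singular extremals,'' \emph{SIAM J. Control Optim.}, vol.~15, 1977.
\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd~ed. Springer, 1990.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Sontag} E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, 2002.
\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, 1974.
\bibitem{Dion} J.-M. Dion, C.~Commault, and J.~van~der Woude, ``Generic properties and control of linear structured systems: A survey,'' \emph{Automatica}, vol.~39, 2003.
\bibitem{Willems} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.
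\end{thebibliography}
\end{document}
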